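# Adaptivity Requires Long Memory: Minimax Rates for Nested and Finite-Horizon Optimizers under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers are expensive in distributed training because their gradient statistics must be stored and transmitted. The $Bi^2Clip$ method of Lee, Zaheer and Li (2025) replaces these statistics by coordinate-wise clipping at the inner and outer optimizers, and performs like Adam in experiments. We determine how much adaptivity any design of this kind can guarantee.

We consider all optimizers that update each coordinate by a common, arbitrary, time-varying function of its last $n$ stochastic gradients, with projection and optional weight decay. For smooth convex problems on $[-D,D]^d$, with noise of finite $\alpha$-moment and total coordinate-wise scale $\sigma$, their optimal statistical error after $T$ gradients is
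$$\sigma D\,\min\{d/T,\ 1/n\}^{1-1/\alpha},$$
up to a subpolynomial factor. Thus the better of SGD and large-batch sign descent is essentially optimal in this class, whereas Adagrad attains $\sigma D\,T^{-(1-1/\alpha)}$. With $R$ communication rounds, carrying no per-coordinate state across rounds costs a factor $\min\{d,R\}^{1-o(1)}$ in samples, however much state is used within a round. The lower bound also covers exponentially fading memory, including Adam and RMSProp.

## 1 Introduction

Distributed training with local updates is a nested procedure: nodes run an inner optimizer, and an outer optimizer combines their displacements. The TailOPT framework of Lee et al. (2025) makes this procedure converge under heavy-tailed noise. Its most economical member, $Bi^2Clip$, clips every coordinate from above and below at both levels and keeps no preconditioner. The motivating hypothesis is that a well-chosen nonlinearity can do the work of stored statistics.

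Existing theory does not decide this hypothesis. The provable benefit of Adagrad is that its error depends on the sum of the coordinate-wise noise scales, with no further factor of the dimension. SGD lacks this property. But a nonlinear rule can amplify small coordinates, sweep its thresholds through different scales, and repair later what it damages now. A nested rule can also estimate each coordinate's scale from the other gradients in the round.

We show that none of these devices improves the worst-case rate by more than a subpolynomial factor. An optimizer must remember individual coordinates for about as long as Adagrad needs to solve the whole problem. Otherwise it pays the dimension factor of SGD.

Our contributions are the following.

- We prove a lower bound for every coordinate-wise optimizer with memory horizon $n$ (Theorem 1). Its state may be arbitrarily large, and its schedules may be tuned with full knowledge of the objective.
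- For monotone rules, including $Bi^2Clip$ with bounded local excursions, we obtain the same bound from a single oracle with independent samples (Theorem 2).
- We give matching upper bounds (Theorem 3). They identify the minimax rate of nested optimization without persistent state, and show that two limiting cases of $Bi^2Clip$ attain it (Corollary 1).

## 2 Related Works

**Benefits of Adaptivity.** Adagrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). The closest separations are those of Cheng, Levy and Duchi (2019), who show that non-adaptive subgradient methods can lose a factor $\sqrt d$, and Jiang et al. (2024), who show that constant-step SGD can need $d$ times more iterations on non-convex problems. Both concern updates that are linear in the gradient. Marsden et al. (2022) prove lower bounds in terms of the size of the memory. We restrict its duration instead.

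**Clipping and Short Memory.** Fixed clipping thresholds cause bias (Koloskova et al., 2023; Nekrasova et al., 2026), which growing thresholds remove. Reddi et al. (2018) show that Adam can fail to converge and argue for long-term memory. Yet convergence can be restored with short memory, as in ADOPT (Taniguchi et al., 2024) and RMSProp-$TailClip$ (Lee et al., 2025). Our result shows that such repairs cannot retain Adagrad's guarantee. Kim (2026) and Kim and Fan (2026) prove further lower bounds for Adam-type recursions, and the latter also use paired coordinates and wrong-sign observations. To our knowledge, no earlier bound covers arbitrary nonlinear rules.

**Techniques.** Hiding a mean in rare large values goes back to Bahadur and Savage (1956). We also use rarely informative oracles (Nemirovski and Yudin, 1983; Arjevani et al., 2023) and the smoothing of Nesterov (2005). The new ingredient is a hierarchy of scales in which each scale imitates the one below it. Our upper bounds adapt standard arguments for unclipped methods on bounded domains (Fatkhullin et al., 2025; Liu, 2025), sign descent (Bernstein et al., 2018) and Frank–Wolfe (Jaggi, 2013).

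## 3 Problem Formulation

We minimize $F$ over $\mathcal X=[-D,D]^d$ and write $\Pi$ for projection onto $\mathcal X$ or onto $[-D,D]$. The optimizer queries points $z_1,\dots,z_T$ and receives $g_t=\nabla F(z_t)+\xi_t$. With $N$ nodes, $K$ local steps and $R$ rounds, we have $T=NKR$, and queries are ordered by round, local step and node. All nodes share $F$, so our lower bounds also apply when non-IID data are allowed.

**Assumption 1 (Coordinate-wise smoothness).** $F:\mathbb R^d\to\mathbb R$ is convex and differentiable, and attains its minimum $F^*$ in $\mathcal X$. There are $L_j\ge0$ with $\sum_jL_j\le L$ such that, for all $x,y$,
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\sum_jL_j(y_j-x_j)^2 .$$

**Assumption 2 (Coordinate-wise $\alpha$-moment).** Let $\alpha\in(1,2]$. There are $\sigma_j\ge0$ with $\sum_j\sigma_j\le\sigma$ such that, conditionally on the past and on the optimizer's random seed, $\mathbb E\,\xi_t=0$ and $\mathbb E|\xi_{t,j}|^\alpha\le\sigma_j^\alpha$.

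Throughout, $\gamma=1-1/\alpha$. Assumption 2 is the usual martingale condition, which lets the noise law vary. Our lower bounds use this freedom, and do not address additive noise with one fixed law.

## 4 Finite-Horizon Optimizers

Call a map from $[-D,D]$ to itself a *contraction* if it is nondecreasing and 1-Lipschitz. The basic example is $x\mapsto\Pi(ax+c)$ with $a\in[0,1]$, which combines weight decay, an arbitrary step and projection. The *window* of coordinate $j$ is $W_{t,j}=(g_{t-n+1,j},\dots,g_{t,j})$, padded with zeros.

**Definition 1.** An optimizer has *horizon $n$* if $x_0=0$, all $x_t$ lie in $\mathcal X$, and
$$z_{t,j}=Z_t(x_{t-1,j};W_{t-1,j}),\qquad x_{t,j}=U_t(x_{t-1,j};W_{t,j}),\tag{1}$$
where $Z_t(\cdot\,;0)$ and every $U_t(\cdot\,;W)$ are contractions. The rules $Z_t,U_t$ are common to all coordinates and are otherwise arbitrary measurable functions. They may depend on $F$, on a random seed, and on the Euclidean norms of all gradients received so far. The output $\hat x$ is a convex combination of $x_0,\dots,x_T$, with weights chosen before the run.

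We also admit two relaxations.

- **Restarts.** At times fixed before the run, the optimizer may erase its windows and choose all later rules as a function of the entire history.
- **Fading memory.** Each equation in (1) need only hold up to an error $D/(40T)$, and only while all gradient entries have magnitude at most $\sigma T$.

**Nested Clipping.** $Bi^2Clip$ with a projected outer step has horizon $NK$. Here $x_t$ is the synchronized model, $Z_t$ computes a node's local iterate, and $U_t$ is the identity except at the end of a round. The same holds for inner $L_2Clip$, for coordinate-wise medians across nodes, and for inner Adam or Adagrad whose state is reset every round. Restarts allow the thresholds to be re-estimated between rounds.

**Moving Averages.** Consider projected Adam with learning rates at most $D$, denominator offsets at least $\epsilon$, and $\beta=\max\{\beta_1,\beta_2\}<1$. Let $G\ge\epsilon$ bound its inputs. Truncating the averages to $n$ terms changes the first moment by at most $\beta^nG$ and the root second moment by at most $\beta^{n/2}G$. The update therefore changes by at most $2D\beta^{n/2}(G/\epsilon)^2$, so the horizon is
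$$O\big(\log(2TG/\epsilon)/(1-\beta)\big).$$
RMSProp is the case $\beta_1=0$. When either is the outer optimizer, $G$ bounds the pseudogradients and the horizon is multiplied by $NK$.

## 5 Convergence Limits of Finite-Horizon Optimizers

Define
$$m=\min\{d,\,T/n\},\qquad \varepsilon_*=\sigma D\,(m/T)^\gamma .$$

**Theorem 1.** There are absolute constants $C,m_0$ with the following property. If $m\ge m_0$, there is an $F$ satisfying Assumption 1 such that, for every optimizer with horizon $n$, some noise satisfying Assumption 2 gives
$$\mathbb E F(\hat x)-F^*\ \ge\ e^{-C\sqrt{\log m\,\log\log m}}\ \min\{LD^2,\ \varepsilon_*\}.\tag{2}$$

The noise in Theorem 1 depends on the history and on the optimizer's rules. For clipping methods this dependence is unnecessary. Call an optimizer *monotone* if (1) holds exactly, $U_t(x;W)$ is nonincreasing in every entry of $W$, and all queries lie in $[-2D,2D]^d$. Projected $Bi^2Clip$ is monotone whenever its inner learning rate $\eta$ and upper threshold $u$ satisfy $K\eta u\le D$ in each round.

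**Theorem 2.** For the same $F$, there is one oracle $g(z,\zeta)$, with $\zeta$ drawn i.i.d. at each query, that satisfies Assumption 2 and forces (2) for every monotone optimizer with horizon $n$.

For the upper bounds, let $T=nR$. In each of $R$ rounds, average $n$ gradients taken at the current point to obtain $\hat g$, and then take one projected step.

**Theorem 3.** Under Assumptions 1–2, the learning rates and outputs specified in Appendix D give the following bounds.

| Outer step | Horizon | Bound on $\mathbb EF(\hat x)-F^*$ |
|---|---|---|
| (a) SGD | $n$ | $LD^2d/R+5\sigma D(d/T)^\gamma$ |
| (b) Sign descent | $n$ | $8LD^2/R+8\sigma Dn^{-\gamma}$ |
| (c) Adagrad | $T$ | $16LD^2/R+12\sigma DT^{-\gamma}$ |

Combining Theorem 1 with (a) for $d\le R$ and with (b) for $d>R$ gives the minimax rate.

**Corollary 1.** Let $n=NK$ and $m=\min\{d,R\}\ge m_0$. Put $Q=R/d$ if $d\le R$, and $Q=R$ otherwise. Whenever $\varepsilon_*\le LD^2\le Q\varepsilon_*$, the minimax error of $R$-round optimizers with horizon $NK$ lies between $m^{-o(1)}\varepsilon_*$ and $16\varepsilon_*$, where
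$$\varepsilon_*=\sigma D\left(\frac{\min\{d,R\}}{NKR}\right)^{1-1/\alpha}.$$

The condition on $L$ says that the problem is nontrivial and that noise dominates the error. It holds for all large $R$ when the other parameters are fixed.

**Discussions.** Adagrad needs about $(\sigma D/\varepsilon)^{1/\gamma}$ samples to reduce its statistical error to $\varepsilon$. By Theorem 1, up to subpolynomial factors, an optimizer must either have a horizon that long or use $d$ times as many samples.

Methods (a) and (b) are limits of $Bi^2Clip$ with inactive inner clipping and vanishing inner learning rate. In (a) the outer clipping is also inactive, and in (b) the two outer thresholds coincide. In this sense the $Bi^2Clip$ family is essentially optimal among methods with horizon $NK$. It still falls polynomially short of Adagrad: at $LD^2=\varepsilon_*$, bound (c) is at most $28m^{-\gamma}\varepsilon_*$.

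The lower bounds arrange coordinates in levels. Each level is $\rho$ times smaller in number and $\rho$ times noisier than the one below. A level can imitate the gradients of the level below, with the harmful sign, and restore its correct mean through rare large values. An optimizer that has forgotten the last large value cannot recognize the imitation. Progress on one level therefore causes about $\rho$ times as much damage on the next. The objective withholds further signal until that damage is repaired, and each repair damages the following level. These costs multiply across levels.

**Other Instantiations and Extensions.** If the coordinates are divided in advance into $b$ groups with separate rules, as with layer-wise thresholds, both lower bounds hold with $d/b$ in place of $d$. It suffices to place the instance in the largest group. The same instances also bound $D\min_t\mathbb E\|\nabla F(x_t)\|_1$ from below by the right side of (2) (Remark 1).

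## 6 Conclusion

Over a box, a coordinate-wise optimizer with limited horizon cannot substantially beat both SGD and large-batch sign descent in the worst case. Persistent state at the outer optimizer alone removes this limitation.

These are asymptotic worst-case statements, and the hard noise is strongly skewed, so they do not conflict with the empirical success of $Bi^2Clip$. The subpolynomial gap remains open. So do unbounded iterates and rules that distinguish or mix coordinates, such as random masks and matrix orthogonalization.

## Appendix A: The Hard Instance

By rescaling, assume $D=1$. We condition on the optimizer's seed throughout.

### A.1 Parameters and Objective

Let $c_0=e^{-20}$ and $B=1+200/c_0$. Set
$$k=\Big\lceil\sqrt{\tfrac{\log m}{\log\log m}}\Big\rceil,\quad h=\lceil\log m\rceil,\quad \rho=\lfloor(m/5)^{1/k}\rfloor,\quad \nu=\frac1T\Big(\frac{\rho}{2Bh}\Big)^k,\quad \theta=\frac1{2h(k+1)}.$$
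Choose $m_0$ so that $\rho\ge20Bh$ for all $m\ge m_0$. Then
$$1\le T\nu\le m/20,\qquad n\nu\le1/20.\tag{3}$$
For $0\le l\le k$, define
$$A_l=\frac{\sigma\nu^{-1/\alpha}\rho^{l-k}}{4(k+2)},\qquad \delta=\min\Big\{\frac{L}{2\cdot400^k},\ \frac{2\theta\nu A_k}{\rho\,20^k}\Big\}.$$
We have $T\nu\ge m(4Bh)^{-k}/5$. Each of $\rho$, $(4Bh)^k$, $400^k$ and $(k+2)/\theta$ is $e^{O(\sqrt{\log m\log\log m})}$. Hence $\delta/200$ is at least the right side of (2), for an absolute $C$. It suffices to prove $\mathbb EF(\hat x)-F^*\ge\delta/200$.

*Level $l$* consists of $d_l=\rho^{k-l}$ *plus* coordinates and $d_l$ *minus* coordinates. One further coordinate is used to fix the gradient norm. This takes at most $5\rho^k\le d$ coordinates, and the others always receive zero. Define
$$y_l(x)=1-\frac1{2d_l}\Big(\sum_{\text{plus }j}x_j-\sum_{\text{minus }j}x_j\Big),$$
where the sums run over level $l$, and
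$$F(x)=\delta\max_{\lambda\ge0,\ \sum_l\lambda_l\le1}\Big\{\sum_{l=0}^k\lambda_l\,20^ly_l(x)-\tfrac12\|\lambda\|_2^2\Big\}.$$
Write $\lambda(x)$ for the maximizer.

**Lemma 1.** $F$ satisfies Assumption 1 with $F^*=0$. If $y_l(x)\le3$ and $y_i(x)\ge1/5$ for some $i>l$, then $\lambda_l(x)=0$.

*Proof.* $F$ is convex and nonnegative, and vanishes when plus coordinates equal $1$ and minus coordinates equal $-1$. The maximum is a 1-smooth function of $u=(20^ly_l)_l$, with gradient $\lambda$. By Cauchy–Schwarz we may take $L_j=\delta\,400^l/(2d_l)$ on level $l$. These sum to at most $2\delta\,400^k\le L$.

The vector $\lambda$ is the Euclidean projection of $u$ onto the constraint set, so $\lambda_l=(u_l-a)_+$ for a common $a\ge0$. Since $\lambda_i\le1$,
$$a\ge u_i-1\ge4\cdot20^l-1\ge3\cdot 20^l\ge u_l.\qquad\square$$

### A.2 The Oracle

Each query is *live* independently with probability $\nu$. We call the sequence of live times the *clock*. A query that is not live returns $0$.

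At a live query, level $l$ receives a value $s_l$ with $|s_l|\le A_l$. Its plus coordinates return $-s_l$ and its minus coordinates return $s_l$. Since $\sum_l2d_lA_l^2\le4A_k^2$, we can give the extra coordinate a uniformly random sign and the magnitude that makes $\|g_t\|_2=2A_k$. Gradient norms therefore reveal only the clock.

The oracle is unbiased at $z$ if, at a live query, $s_l$ has conditional mean
$$\mu_l=\frac{\delta\,20^l\lambda_l(z)}{2d_l\nu}\in[0,\ \theta A_l/\rho].$$
We achieve this as follows. Level $l$ has a *decoy* value $J_l\in\{0,\pm A_0,\dots,\pm A_{l-1}\}$, with $J_0=0$. It is then *marked* independently with probability $\pi=2/\rho$.

- If it is unmarked, $s_l=J_l$.
- If it is marked, $s_l$ is drawn from $\{0,\pm A_l\}$ with mean $v_l=(\mu_l-(1-\pi)J_l)/\pi$.

This is possible because $|v_l|\le(1+\theta)A_l/2\le A_l$. Appendices B and C specify the decoys and the marked draw.

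An unbiased coordinate that is bounded by $A$ and vanishes at non-live queries has conditional noise $\alpha$-norm at most $2A\nu^{1/\alpha}$. Summing over coordinates gives $4(k+2)A_k\nu^{1/\alpha}=\sigma$, so Assumption 2 holds. All gradient entries have magnitude at most $2A_k\le\sigma T$, by (3).

### A.3 Episodes

Let $\bar x_t$ follow the second recursion in (1) exactly, using the actual gradients and rules. Contractions do not amplify errors, so $\|x_t-\bar x_t\|_\infty\le t/(40T)$. In $\bar x_t$, the plus coordinates of level $l$ share a value $x_l^+$, and its minus coordinates share a value $x_l^-$. Define the *progress*
$$q_l=(x_l^+-x_l^--1)_+\in[0,1].$$

An *episode* starts at a live time that belongs to no earlier episode. It ends as soon as the window contains no live time, or at a restart, or at time $T$. Outside episodes, all coordinates undergo a common contraction, so no $q_l$ increases.

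Fix an episode and condition on its starting time and the preceding history. Unless stated otherwise, $q_l$ denotes the progress just before the episode. We use the following terms.

- The episode is *long* if it has more than $h$ live times.
- Level $l$ is *open* if $q_l\ge1/2$, and *closed* otherwise.
- A level is *silent* at a query if all its earlier values in the episode were zero.

A silent level has undergone only common contractions, up to a total error of $1/40$. At the query point $z$ it therefore satisfies
$$y_l(z)\le3,\qquad\text{and also}\quad y_l(z)\ge1/5\ \text{ if it is closed}.\tag{4}$$

Given the clock, composing the updates of the episode yields a contraction $U(\cdot\,;s)$. Here $s$ lists the values that a coordinate receives at the live times. Let $\Phi(s)$ be $U(0;-s)-U(0;s)$ truncated to $[-1,1]$, and set $\Phi=0$ on long episodes. The function $\Phi$ depends on the clock, is odd in $s$, and is the same for all levels. Let $X_l$ be its value at the sequence of level $l$.

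**Lemma 2.** If the episode is not long, the progress at its end satisfies $q_l'\le(q_l+X_l)_+$.

*Proof.* The contraction property gives
$$U(x_l^+;-s)\le U(0;-s)+(x_l^+)_+,\qquad U(x_l^-;s)\ge U(0;s)-(-x_l^-)_+ .$$
Also $(x_l^+)_++(-x_l^-)_+\le1+q_l$. Subtracting proves the claim without truncation. Truncation preserves it because $q_l,q_l'\in[0,1]$. $\square$

We draw the marks of an episode in advance, indexed by the level and by the rank of the live time. Each mark is revealed only when used. Let $E_l$ be the event that level $l$ has a mark among the first $h$ ranks. These events are independent of each other and of the clock, and each has probability
$$\omega=1-(1-\pi)^h\le2h/\rho\le1/2.$$

### A.4 The Potential

Let $H(q)=1-(1+10q)e^{-10q}$ for $q\ge0$, and $H(q)=0$ for $q<0$.

**Lemma 3.** We have $0\le H'\le4$, and $H(q+x)\le H(q)+H'(q)x+50x^2$ for all $q,x$. If $q\in[1/2,1]$ and $|x|\le1$, then
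$$H'(q)\ge c_0,\qquad H(q+x)\le H(q)+H'(q)x-c_0x^2.$$

*Proof.* For $q>0$, $H'(q)=100qe^{-10q}$ and $H''(q)=100(1-10q)e^{-10q}$. These formulas give every claim except the last.

If $q+x\ge1/5$, the last claim follows from $H''\le-2c_0$ on $[1/5,2]$. Otherwise $H(q+x)\le H(1/5)<0.6$, whereas
$$H(q)+H'(q)x\ge H(1/2)-H'(1/2)=1-56e^{-5}>0.62.\qquad\square$$

**Lemma 4.** Suppose that at the start of every episode there are numbers $\Gamma_0,\dots,\Gamma_k\ge0$ such that, with $\Gamma_{k+1}=2$,
$$\mathbb E[H(q_l+X_l)-H(q_l)]\le-\frac{c_0}2\Gamma_l+100\sum_{i=l+1}^{k+1}\omega^{i-l}\Gamma_i\qquad(0\le l\le k).\tag{5}$$
Then $\mathbb EF(\hat x)\ge\delta/200$.

*Proof.* Put $w_l=(B\omega)^l$ and $\Psi=\sum_{l=0}^kw_lH(q_l)$. Multiply (5) by $w_l$ and sum over $l$. The positive coefficient of $\Gamma_i$ is
$$100\,w_i\sum_{l<i}B^{-(i-l)}\le\frac{100\,w_i}{B-1}=\frac{c_0}2w_i .$$
For $i\le k$ it is cancelled by the negative term. The sum is thus at most $c_0w_{k+1}\le w_{k+1}$.

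Observe $\Psi$ at the ends of episodes, and freeze it just before the first long episode. It is nonnegative and starts at zero. By Lemma 2, its conditional expected increase per episode is at most $w_{k+1}$. The expected number of episodes is at most $T\nu$.

Stop when $q_0\ge1/2$, at which point $\Psi\ge H(1/2)>0.9$. By optional stopping, this happens before any long episode with probability at most
$$\frac{T\nu\,w_{k+1}}{0.9}\le\frac{2Bh}{0.9\,\rho}\le\frac19 .$$

A long episode requires $h$ successive gaps of length at most $n$ between live times. By (3), the probability that one occurs is at most $T\nu(n\nu)^h\le1/20$. A fixed time $t$ belongs to an episode with probability at most $(n+1)\nu\le1/10$.

Outside these three events, $q_0<1/2$ at time $t$, so $y_0(x_t)\ge1/4-1/40$. Therefore
$$\mathbb P\big(y_0(x_t)\ge1/5\big)\ge1/2\qquad\text{for every }t.\tag{6}$$
The function $y_0$ is affine and nonnegative on $\mathcal X$, so $\mathbb E\,y_0(\hat x)\ge1/10$. Taking $\lambda=(1/10,0,\dots,0)$ in the definition of $F$ gives $\mathbb EF(\hat x)\ge\delta/200$. $\square$

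**Remark 1.** On $\mathcal X$ we have $\|\nabla F(x)\|_1\ge\delta\sum_l\lambda_l(x)\ge\delta\min\{1,y_0(x)\}$. Thus (6) also gives $\mathbb E\|\nabla F(x_t)\|_1\ge\delta/10$ for every $t$.

## Appendix B: Proof of Theorem 1

We specify the oracle within an episode and verify (5).

**Decoys.** A *strategy of level $l$* outputs a value in $\{0,\pm A_0,\dots,\pm A_l\}$ at each live time of the episode. It may use the clock so far and randomness independent of the clock. Define
$$V_l=\max\big\{|\mathbb E\Phi(s)|+\mathbb E\Phi(s)^2:\ s\text{ is generated by a strategy of level }l\big\}.$$
There are finitely many deterministic strategies, and the maximized quantity is convex under mixing. So a deterministic strategy attains the maximum. Clearly $V_0\le\dots\le V_k\le2$.

Let $\kappa_l$ be the number of closed levels above $l$. At the start of the episode, each open level $l\ge1$ is *activated* by an independent coin of probability $\omega^{\kappa_l}$. An activated level takes its decoys from a deterministic maximizer for $V_{l-1}$. Since $\Phi$ is odd, we may negate this strategy if necessary so that $\mathbb E\Phi\le0$. All other levels have zero decoys.

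A marked level outputs $\operatorname{sign}(v_l)A_l$ with probability $|v_l|/A_l$, and zero otherwise. Put
$$\Gamma_l=\omega^{\kappa_l}V_{l-1}\ \text{ for open }l\ge1,\qquad\Gamma_l=0\ \text{ for the other }l\le k .$$

**When a level can move.** Suppose level $l$ is not activated and has a nonzero value among the first $h$ live times. At its first nonzero value, it is silent, it is marked, and $\lambda_l(z)>0$.

By (4) and Lemma 1, no closed level above $l$ is silent at that query. Closed levels have zero decoys, so each of them has already been marked. Hence $E_l$ occurs, and so does $E_i$ for every closed $i>l$.

**Drift.** Condition on all marks and activation coins, which leaves the law of the clock unchanged. There are three cases.

1. Level $l$ is activated and $E_l$ fails. For open $l\ge1$, this has probability $\omega^{\kappa_l}(1-\omega)\ge\omega^{\kappa_l}/2$. The level follows its decoy strategy through the first $h$ live times. By Lemma 3, the conditional expectation of $H(q_l+X_l)-H(q_l)$ is at most $-c_0V_{l-1}$.
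2. $E_l$ occurs, and either level $l$ is activated or $E_i$ occurs for all closed $i>l$. This has probability at most $2\omega^{\kappa_l+1}$. Neither the optimizer nor the oracle sees the future of the clock, so the values of level $l$ form a strategy of level $l$. By Lemma 3, the conditional expectation is at most $50V_l$.
3. In every other case $X_l=0$, by the preceding paragraph.

Consequently,
$$\mathbb E[H(q_l+X_l)-H(q_l)]\le-\frac{c_0}2\Gamma_l+100\,\omega^{\kappa_l+1}V_l .$$
If there is an open level above $l$, let $i$ be the lowest one. Then $\kappa_l+1=\kappa_i+i-l$ and $V_l\le V_{i-1}$, so
$$\omega^{\kappa_l+1}V_l\le\omega^{i-l}\Gamma_i.$$
If there is none, then $\kappa_l=k-l$, and the same inequality holds with $i=k+1$. This proves (5), and Lemma 4 completes the proof. $\square$

## Appendix C: Proof of Theorem 2

**Oracle.** Outside $[-2,2]^d$, return the exact gradient. Inside, use Appendix A.2 with the following choices. Call level $l$ *ready* at $z$ if $y_l(z)\le1/4$.

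- Set $J_l=-A_{l-1}$ if $l\ge1$ and all of the levels $l,\dots,k$ are ready. Otherwise set $J_l=0$.
- If all levels above $l$ are ready, a marked level $l$ outputs $\pm A_l$ with probabilities $(1\pm v_l/A_l)/2$. Otherwise it outputs zero.

In the last case $J_l=0$, and $\mu_l=0$ by Lemma 1, so the mean is correct. This oracle depends only on the query point and on fresh randomness.

**A reference law.** Within an episode, let $\mathbb Q$ be the law obtained by replacing every $\mu_l$ with zero in $v_l$. Under $\mathbb Q$, each sign in a marked draw has probability at least $1/4$. Restoring $\mu_l$ changes that probability by at most $\theta/4$.

An episode that is not long contains at most $h(k+1)$ such draws. On these episodes, the likelihood ratio of the true law to $\mathbb Q$ therefore lies in
$$\big[(1-\theta)^{h(k+1)},\ (1+\theta)^{h(k+1)}\big]\subset[1/2,\,2].$$
Under $\mathbb Q$, the values and query coordinates of levels $i,\dots,k$ depend only on the clock and on the randomness of those levels. This holds because (1) acts coordinate-wise and the norms reveal only the clock.

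**Drift.** For $1\le i\le k+1$, let $O_i$ be the set of live times in the episode at which levels $i,\dots,k$ are all ready. Thus $O_1\subset\dots\subset O_{k+1}$. Monotonicity of the optimizer makes $\Phi$ nondecreasing in $s$, so
$$Y_i=\Phi(A_{i-1}\mathbf 1_{O_i})\in[0,1].$$
Set $\Gamma_0=0$ and $\Gamma_i=\mathbb E_{\mathbb Q}[Y_i\mathbf 1_{E_i^c}]$ for $1\le i\le k$. On long episodes all $X_l$ and $Y_i$ vanish, so consider an episode that is not long.

Suppose $E_l$ fails. If $l=0$, then $X_0=0$. If $l\ge1$, then level $l$ receives $-A_{l-1}\mathbf 1_{O_l}$, so $X_l=-Y_l$. When $O_l$ is nonempty, level $l$ is both silent and ready at the first time in $O_l$. Since (1) is exact, this forces $q_l\ge1/2$. Lemma 3 gives
$$H(q_l+X_l)-H(q_l)\le-c_0Y_l,$$
which also holds when $O_l$ is empty.

Suppose instead that $E_l$ occurs. Let $i>l$ be the lowest level for which $E_i$ fails, with $i=k+1$ if there is none. The sequence of level $l$ is entrywise at most $A_l\mathbf 1_{O_{l+1}}\le A_{i-1}\mathbf 1_{O_i}$. Hence $X_l\le Y_i$, and $H$ increases by at most $4Y_i$.

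Under $\mathbb Q$, the events $E_l,\dots,E_{i-1}$ are independent of $(Y_i,E_i)$. The $\mathbb Q$-expectation of $Y_i$ on the event just described is therefore $\omega^{i-l}\Gamma_i$ for $i\le k$, and at most this for $i=k+1$.

Applying the likelihood ratio bounds separately to the decrease and the increase gives
$$\mathbb E[H(q_l+X_l)-H(q_l)]\le-\frac{c_0}2\Gamma_l+8\sum_{i=l+1}^{k+1}\omega^{i-l}\Gamma_i .$$
This implies (5), and Lemma 4 completes the proof. $\square$

## Appendix D: Proof of Theorem 3

Here $D$ is general, $x^*\in\mathcal X$ is a minimizer, and $x_r$ is the iterate after $r$ rounds. Write $\hat g_r=\nabla F(x_r)+e_r$.

The von Bahr–Esseen (1965) inequality states that martingale differences satisfy $\mathbb E|\sum_i\xi_i|^\alpha\le2\sum_i\mathbb E|\xi_i|^\alpha$ for $1\le\alpha\le2$. Thus $e_r$ has conditional mean zero and $\mathbb E|e_{r,j}|^\alpha\le\tau_j^\alpha$, where $\tau_j=2\sigma_jn^{-\gamma}$. Put $\tau=2\sigma n^{-\gamma}\ge\sum_j\tau_j$.

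**(a) SGD.** Let $x_{r+1}=\Pi(x_r-\eta\hat g_r)$ with $\eta\le1/(2L)$, and write $\Delta=x_{r+1}-x_r$. Convexity, smoothness and the projection inequality give
$$F(x_{r+1})-F^*\le\frac{\|x_r-x^*\|_2^2-\|x_{r+1}-x^*\|_2^2}{2\eta}-\langle e_r,x_r-x^*\rangle+\sum_j\Big(|e_{r,j}\Delta_j|-\frac{\Delta_j^2}{4\eta}\Big).$$
Each summand is at most
$$\min\{\eta e_{r,j}^2,\ 2D|e_{r,j}|\}\le2\eta^{\alpha-1}D^{2-\alpha}|e_{r,j}|^\alpha .$$
The average of $x_1,\dots,x_R$ therefore has expected error at most $dD^2/(2\eta R)+2\eta^{\alpha-1}D^{2-\alpha}\tau^\alpha$. Choosing $\eta=\min\{1/(2L),\ (D/\tau)(d/R)^{1/\alpha}\}$ proves (a).

**(b) Sign descent.** Let $a_r=2/(r+2)$ and $x_{r+1}=\Pi(x_r-2Da_r\operatorname{sign}\hat g_r)$. This point minimizes $\langle\hat g_r,\cdot\rangle$ over the points of $\mathcal X$ within $\ell_\infty$-distance $2Da_r$ of $x_r$. One such point is $x_r+a_r(x^*-x_r)$. Comparing with it, $f_r=\mathbb EF(x_r)-F^*$ satisfies
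$$f_{r+1}\le(1-a_r)f_r+4D\tau a_r+2LD^2a_r^2 .$$
Induction gives $f_r\le4D\tau+8LD^2/(r+2)$ for $r\ge1$. The output $x_R$ satisfies (b).

**(c) Adagrad.** Projected diagonal Adagrad with learning rate $\sqrt2D$ satisfies, for every input sequence (Duchi et al., 2011),
$$\sum_{r<R}\langle\hat g_r,x_r-x^*\rangle\le2\sqrt2\,D\sum_j\Big(\sum_{r<R}\hat g_{r,j}^2\Big)^{1/2}.$$
Let $S=\sum_{r<R}(\mathbb EF(x_r)-F^*)$. Minimizing the upper bound in Assumption 1 gives $\sum_j(\partial_jF)^2/L_j\le2(F-F^*)$, with $0/0=0$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\sum_j\Big(\sum_r\partial_jF(x_r)^2\Big)^{1/2}\le\sqrt{2LS}.$$
Since $\|\cdot\|_2\le\|\cdot\|_\alpha$, we also have $\mathbb E\sum_j(\sum_re_{r,j}^2)^{1/2}\le\tau R^{1/\alpha}$. Hence
$$S\le4D\sqrt{LS}+2\sqrt2D\tau R^{1/\alpha}\le S/2+8LD^2+2\sqrt2D\tau R^{1/\alpha}.$$
Rearranging and dividing by $R$ proves (c) for the average of $x_0,\dots,x_{R-1}$. $\square$
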